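\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\C{\mathbf{C}}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{\mathbf{R}}
\def\1{\mathbf{1}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rank}{rank}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}

\begin{document}
\title{Long-run values and turnpikes\\ of dynamic quantum games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the long time behavior of zero-sum games in which the players control a bounded Hamiltonian of a
finite-dimensional quantum system and observe the same homodyne detectors. The filtering diffusion may be
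arbitrarily degenerate. For detection schemes whose detectors are all ideal or all lossy, we find exactly when
every such game has a long-run value independent of the initial state, pure or mixed. For lossy detectors the
criterion is that the coupling operators have no two orthogonal nonzero invariant subspaces. For ideal
detectors there must also be no dark plane. The value for the horizon $T$ is then $\la T+O(1)$, and for lossy
detectors the bound on the error does not depend on the strength of the controls. For ideal detectors we also
find the exact criterion for the turnpike property, that is, for the convergence of the relative values to the
solution of the stationary equation. In every dimension one detector of any positive efficiency can suffice:
all games have the turnpike property precisely when its coupling operator has only one eigenline.
For Lipschitz terminal payoffs the convergence then takes place at a rate given by a power of $1/\log T$,
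and a qubit example shows that it can be logarithmically slow.
\end{abstract}

\section{Introduction}

In a dynamic quantum game the players apply fields to an atom while it is being continuously measured, and
choose these fields on the basis of the measurement record. Such games were introduced by Kolokoltsov
\cite{Kol}, who solved their Hamilton-Jacobi-Bellman-Isaacs (HJB-Isaacs) equations on a finite horizon for
special detection schemes. For an atom in $\C^{n+1}$ his main scheme uses $n^2+2n$ ideal detectors and turns the
quantum filter into the Brownian motion on $P\C^n$. At the end of \cite{Kol} he asks how few detectors can keep
the filter nondegenerate, and he calls for a study of the long time and turnpike behavior of the controlled
filter.

The present paper deals with the second question. Nondegeneracy takes at least $2n$ detectors, a number
exponential in the number of qubits, so we do not assume it. We ask instead which detection schemes make the
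long time theory work for all zero-sum games with bounded Hamiltonians. The answers are conditions on the
coupling operators alone.

Our first theorem covers the schemes whose detectors are all ideal or all lossy. It gives a necessary and
sufficient condition for every game to have a long-run value independent of the initial density matrix, and
shows that the stationary HJB-Isaacs equation is then solvable. The second theorem gives a necessary and
sufficient condition for the turnpike property of ideal schemes, and a sufficient one for lossy schemes with
positive efficiencies. The third theorem settles both questions for one detector of any positive efficiency.
Almost every coupling operator ensures a long-run value, but only a single Jordan block ensures the turnpike.
The turnpike can then be approached logarithmically slowly, in contrast to the exponential rate that holds
under Doeblin's condition \cite{KY}.

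Let us describe the closest earlier work. Benoist, Fraas, Pautrat and Pellegrini \cite{BFPP} proved exponential
convergence in law of the uncontrolled filter, assuming purification and a unique stationary mean state.
Purification and dark subspaces go back to Maassen and K\"ummerer \cite{MK}; for recent results on
uncontrolled filters see \cite{BHP}, \cite{BAGG} and the survey \cite{KolSurv}. For systems that are driven but not
observed, Wolff, Malz and Trivedi \cite[Theorem 7]{WMT} recently proved that the master equation contracts under
every time dependent Hamiltonian, at a rate independent of it, if and only if the jump operators have no two
orthogonal nonzero invariant subspaces. This is our condition (C1). Proposition \ref{propdobr} extends their
estimate from zero efficiency to arbitrary feedback at any efficiencies below one. At efficiency one (C1)
ceases to be sufficient for the long-run value, and at no positive efficiency is it sufficient for the turnpike.

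On the side of games, ergodic theorems for HJB-Isaacs equations usually rely on nondegeneracy or on
controllability by one of the players, see \cite{AB}. Classical games with a hidden state and public signals
may have no long-run value \cite{Zil}, and positive results for them were recently obtained under a Doeblin
condition \cite{CLSZ}. Our proofs use no minorization of the transition probabilities. We take from \cite{BFPP}
the idea of estimating the exterior square of the propagator, and we use a nonlinear version of the
Doeblin-Fortet inequality, which is a standard tool for uncontrolled filters \cite{BHP}. The main work is to
make the estimates hold against all feedback controls simultaneously.

The paper is organized as follows. Section \ref{secpre} fixes the model and Section \ref{seccrit} states the
criteria. Sections \ref{secrare} and \ref{secforget} contain the estimates on the controlled filter. They are
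applied to the stationary equation in Section \ref{secstat} and to the turnpike in Section \ref{secturn}.
In Section \ref{secnec} we build the games showing that the conditions are necessary. Sections \ref{secone} and
\ref{secex} treat one detector, and Section \ref{secconc} lists what remains open.

\section{Prerequisites: controlled filtering and dynamic games}
\label{secpre}

The Hilbert space of the atom is $\C^d$, $d=n+1\ge 2$. Let $\St$ be the set of states (density matrices) with
the trace norm $\|\cdot\|_1$. Pure states are identified with the points of $P\C^n$. For a function $f$ on $\St$ put
\[
\osc f=\sup f-\inf f, \qquad [f]=\sup_{\rho\ne\si}\frac{|f(\rho)-f(\si)|}{\|\rho-\si\|_1^{1/2}}.
\]
Positive constants $c,C,\gamma$ may change from line to line.

A {\it detection scheme} consists of coupling operators $L_1,\dots,L_N$ on $\C^d$ and efficiencies
$\eta_j\in[0,1]$. It is {\it ideal} if all $\eta_j=1$, as in \cite{Kol}, and {\it lossy} if all $\eta_j<1$.
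Under the reference probability $\P$, with expectation $\E$, the output $Y=(Y^j)$ is a standard Brownian motion.
A {\it field} is a bounded self-adjoint process $H_t$, progressively measurable with respect to $Y$.
The linear Belavkin equation for the unnormalized state (see \cite{Bel}, \cite{BG}) has the Stratonovich form
\begin{equation}
\label{eqfil}
d\varrho=(K_t\varrho+\varrho K_t^*+\Psi\varrho)\,dt
+\sum_j\sqrt{\eta_j}\,(L_j\varrho+\varrho L_j^*)\circ dY^j_t,
\end{equation}
\[
K_t=-iH_t-\frac12\sum_j(L_j^*L_j+\eta_jL_j^2),\qquad \Psi\varrho=\sum_j(1-\eta_j)L_j\varrho L_j^*.
\]
Its propagator $\Phi_t$ is an invertible, positivity preserving map of the real space of self-adjoint matrices.
For an initial state $\rho$ we write
\[
p_t=\tr\Phi_t\rho,\qquad \rho_t=\Phi_t\rho/p_t,
\]
and we use $q_t,\si_t$ for a second initial state $\si$ under the same field. The process $p_t$ is a positive martingale:
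\begin{equation}
\label{eqp}
dp_t=p_t\sum_j\sqrt{\eta_j}\,\tr\big((L_j+L_j^*)\rho_t\big)\,dY^j_t.
\end{equation}
The physical law of the output up to time $t$ is $p_t\P$. Under this law $\rho_t$ solves the usual nonlinear
filtering equation, driven by the innovation process, and the coefficients of that equation are bounded.

Conditionally on the output up to time $t$, the continuation of a field is again a field with the same bound.
Hence estimates that are uniform over fields can be iterated in time. For instance, splitting a self-adjoint
matrix into its positive and negative parts, $\de=\de_+-\de_-$, gives $\E\|\Phi_t\de\|_1\le\|\de\|_1$, and
therefore $\E\|\Phi_t\de\|_1$ is nonincreasing in $t$.

For an ideal scheme $\Phi_t\rho=M_t\rho M_t^*$, where $M_0=\1$, $\E M_t^*M_t=\1$ and
\begin{equation}
\label{eqM}
dM_t=(-iH_t+D)M_t\,dt+\sum_jL_jM_t\circ dY_t^j,\qquad D=-\frac12\sum_j(L_j^*L_j+L_j^2).
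\end{equation}

A {\it game} consists of compact metric spaces $U,V$ of actions and continuous self-adjoint matrix functions
$H(u,v)$, $J(u,v)$. We put $\|J\|=\max\|J(u,v)\|$. The controls $u_t,v_t$ are progressively measurable with
respect to $Y$, and the field is $H(u_t,v_t)$. For a terminal payoff $f\in C(\St)$ the upper value is
\begin{equation}
\label{eqval}
S_Tf(\rho)=\sup_\alpha\inf_{v}\E\left[\int_0^Tp_t\tr\big(J(u_t,v_t)\rho_t\big)\,dt+p_Tf(\rho_T)\right],
\quad u=\alpha(v),
\end{equation}
where $\alpha$ runs over the nonanticipating strategies of player I. Control problems are the games in which
$V$ is a point.

In terms of $\varrho$ this is a stochastic differential game with linear coefficients. For Lipschitz $f$ the
terminal function $\tr\varrho\, f(\varrho/\tr\varrho)$ has a Lipschitz extension from the invariant positive cone
to all self-adjoint matrices. For games with such data the upper and lower values satisfy the dynamic programming
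principle, are the unique viscosity solutions of their HJB-Isaacs equations, and coincide under the Isaacs
condition (\cite{FS}; in the generality needed here, \cite[Sections 4--6]{BL}). That condition holds if $H$ and $J$
are sums of a function of $u$ and a function of $v$, as in \cite{Kol} and in all the examples below. We do not
otherwise assume it.

The value is homogeneous of degree one in $\varrho$, so dynamic programming gives $S_{t+s}=S_tS_s$.
Directly from \eqref{eqval}, $|S_t0|\le t\|J\|$ and
\begin{equation}
\label{eqcomp}
\inf_H\E[p_t(f-f')(\rho_t)]\le S_tf(\rho)-S_tf'(\rho)\le\sup_H\E[p_t(f-f')(\rho_t)].
\end{equation}
Here and below, once a game is fixed, $H$ runs over the fields bounded by $\max\|H(u,v)\|$. Thus $S_t$ is
monotone, commutes with adding constants, and is nonexpansive in the sup-norm. By density it is a semigroup
on all of $C(\St)$.

\section{Homodyne detections leading to long-run values and turnpikes}
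\label{seccrit}

Let $G$ be the group generated by the matrices $e^{sL_j}$, $s\in\R$. It acts on the states by
$g\cdot\rho=g\rho g^*/\tr(g\rho g^*)$. We call a subspace {\it dark} if the restriction of every $g\in G$ to it is a
multiple of an isometry. This is a version of the notion of \cite{MK} that does not involve the Hamiltonian.
Every line is dark. Consider the following conditions.

\begin{itemize}
\item[(C1)] There are no two nonzero, mutually orthogonal subspaces that are both invariant under all $L_j$.
\item[(C2)] There is no dark plane, that is, no dark subspace of dimension two.
\item[(C3)] The closures of the $G$-orbits of any two pure states intersect.
\item[(C4)] The closures of the $G$-orbits of any two states intersect.
\end{itemize}

The pure states in two orthogonal invariant subspaces form disjoint closed $G$-invariant sets, so (C3) implies (C1).
If $P$ projects on a dark plane, all the states in the orbit closure of $P/2$ have the spectrum of $P/2$.
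So (C4) implies the other three conditions.

\begin{theorem}
\label{thvalue}
For a scheme that is either ideal or lossy the following statements are equivalent.

(a) For every game, $\osc S_T0=o(T)$ as $T\to\infty$, the oscillation being taken over all states.

(b) For every game there exist $\la\in\R$ and a function $h$ with $[h]<\infty$ that solve the stationary
HJB-Isaacs equation in its integrated form
\begin{equation}
\label{eqstat}
S_th=h+\la t,\qquad t\ge0.
\end{equation}

(c) Condition (C1) holds and, if the scheme is ideal, so does (C2).

In this case
\begin{equation}
\label{eqbias}
|S_T0(\rho)-\la T|\le C\|J\|\qquad\text{for all } T\ge0,\ \rho\in\St.
\end{equation}
For a lossy scheme $C$ depends only on the scheme. For an ideal scheme it depends only on the scheme and on a
bound for $\|H(u,v)\|$.
\end{theorem}

We say that a scheme has the {\it turnpike property} if for every game there is a continuous solution of
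\eqref{eqstat} such that, for every $f\in C(\St)$, the functions $S_Tf-\la T-h$ converge uniformly to a constant
$c_f$. Then $h$ is unique up to a constant. Moreover, since $S_Tf=S_{T-s}S_sf$, the game on $[0,T-s]$ differs from
the stationary game with terminal payoff $h$ by a constant and by an error that is small for large $s$,
uniformly in $T$. This is the sense in which the optimal strategies follow a turnpike, compare \cite{KY}.

\begin{theorem}
\label{thturn}
(i) An ideal scheme has the turnpike property if and only if it satisfies (C2) and (C3).

(ii) An ideal or lossy scheme with all $\eta_j>0$ has the turnpike property if it satisfies (C4).
\end{theorem}

\begin{theorem}
\label{thone}
Consider one detector with a coupling operator $L$ and an efficiency $\eta\in(0,1]$.

(i) The statements of Theorem \ref{thvalue} hold if and only if no two eigenvectors of $L$ are orthogonal.

(ii) The turnpike property holds if and only if $L$ has only one eigenline.

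(iii) In the latter case, for every game and every $f$ with $[f]<\infty$ there is a constant $C$ such that
\[
\sup_{\St}|S_Tf-\la T-h-c_f|\le C(\log T)^{-1/(16n+6)},\qquad T\ge2.
\]

(iv) For a qubit with $\eta=1$ and $L$ the lowering operator, there is a control problem with smooth data and
linear $f$ for which the left hand side in (iii) is at least $c(\log T)^{-2}$ for all large $T$.
\end{theorem}

\begin{remark}
\label{remnil}
Commuting nilpotent operators $L_j$ with a one-dimensional common kernel satisfy (C4). Indeed, the leading
coefficient of the polynomial $e^{sL_1}\rho^{1/2}$ is annihilated by $L_1$, so $e^{sL_1}\cdot\rho$ tends to a state
supported in $\ker L_1$ as $s\to\infty$. Repeating this with $L_2,L_3,\dots$ we reach the common kernel.
In particular, consider several atoms with any interaction, and observe the fluorescence of each by one detector,
coupled to its lowering operator. If the detectors are all ideal, or all lossy with positive efficiencies, the
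turnpike property holds. For the zero-sum game on two qubits this takes two local detectors, whereas the
Gell-Mann scheme on $\C^4$ has fifteen.
\end{remark}

\begin{remark}
Among the schemes of \cite{Kol}, the Gell-Mann scheme has $G=SL(d,\C)$ and satisfies (C4). The scheme leading to
tori violates (C1). The Euclidean scheme satisfies (C4) for $n=1$ and violates (C1) for $n>1$.
The Pauli matrices multiplied by $i$ satisfy (C1) and (C3) but not (C2). So this scheme fails (a) when ideal and
satisfies it for arbitrarily small losses in all channels. Our proof of the necessity of (C2) uses mixed initial
states, and we do not claim this necessity when only pure ones are allowed.
\end{remark}

\section{Rare output records overriding all bounded controls}
\label{secrare}

A large fluctuation of the output during a short time moves the state before the players can react.
We need the event on which this happens to be the same for all controls.

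\begin{prop}
\label{propkick}
Let $A_1,\dots,A_N$ be operators on a finite-dimensional space, let $g$ be a finite product of the matrices
$e^{sA_j}$, $s\in\R$, and let $b,\ep>0$. For every sufficiently small $\tau>0$ there is an event $\Gamma$,
determined by $Y$ on $[0,\tau]$, with $\P(\Gamma)>0$ and the following property. For every progressively
measurable $B_t$ with $\|B_t\|\le b$, the solution of
\[
dX_t=B_tX_t\,dt+\sum_jA_jX_t\circ dY^j_t,\qquad X_0=\1,
\]
satisfies $\|X_\tau-g\|<\ep$ almost surely on $\Gamma$.
\end{prop}

\begin{proof}
Let $\xi(t)$, $t\in[0,1]$, be the path from $\1$ to $g$ that runs through the factors of $g$ one after another.
Let $X^0$ be the solution with $B=0$. By the support theorem \cite{SV}, the event $\Gamma$ that
$\|X^0_t-\xi(t/\tau)\|<\ep'$ for all $t\le\tau$ has positive probability. For small $\ep'<\ep/2$, both $X^0_t$ and
its inverse are bounded on $\Gamma$ independently of $\tau$. The process $R=(X^0)^{-1}X$ solves the ordinary equation
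$\dot R=(X^0)^{-1}BX^0R$. Hence $\|R_\tau-\1\|\le C\tau$ on $\Gamma$.
\end{proof}

\begin{prop}
\label{proposc}
Fix a game and assume that all $\eta_j>0$. Let $\X=\St$, or let the scheme be ideal and $\X=P\C^n$.
Let $r>0$, and suppose that for any $\rho,\si\in\X$ there are $g,g'\in G$ with
$\|g\cdot\rho-g'\cdot\si\|_1<r$. Then there are $\tau,a\in(0,1)$, depending on the game only through the bound
for $H$, such that for all $f,f'\in C(\St)$ and $w=f-f'$,
\begin{equation}
\label{eqosc}
\osc_\X(S_\tau f-S_\tau f')\le(1-a)\osc_\X w+a\,\omega(w,r),
\end{equation}
where $\omega(w,r)=\sup\{w(\rho)-w(\si):\rho,\si\in\X,\ \|\rho-\si\|_1<r\}$.
\end{prop}

\begin{proof}
By compactness, $g,g'$ can be taken from a finite set $G_0$, and $r$ in the assumption can be replaced by
$r-2\ep$ with some $\ep>0$. Apply Proposition \ref{propkick} to \eqref{eqfil} and the maps
$\varrho\mapsto g\varrho g^*$, $g\in G_0$. As $\tr(g\rho g^*)\ge\|g^{-1}\|^{-2}$, we obtain $\tau,a$ such that
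\[
\E\big[p_\tau;\ \|\rho_\tau-g\cdot\rho\|_1<\ep\big]\ge a
\]
for all $\rho$, all $g\in G_0$ and all fields. The filter does not leave $\X$. So by \eqref{eqcomp}, the value of
$S_\tau f-S_\tau f'$ at $\rho$ is at most $(1-a)\max_\X w$ plus $a$ times the supremum of $w$ over the
$\ep$-neighborhood of $g\cdot\rho$ in $\X$. Its value at $\si$ is at least $(1-a)\min_\X w$ plus $a$ times the
infimum of $w$ over the $\ep$-neighborhood of $g'\cdot\si$. Subtracting gives \eqref{eqosc}.
\end{proof}

\section{Forgetting of the initial state under arbitrary feedback}
\label{secforget}

We begin with lossy detectors. The proof uses only functions of the eigenvalues of the states, which the
Hamiltonian does not change. This is why its size plays no role.

\begin{prop}
\label{propdobr}
For a lossy scheme satisfying (C1) there is $\theta<1$ such that
$\E\|\Phi_1(\rho-\si)\|_1\le2\theta$ for all states $\rho,\si$ and all fields, whatever their bounds.
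\end{prop}

\begin{proof}
Suppose that $\E\|\Phi_1(\rho-\si)\|_1\to2$ along a sequence of initial states and fields. We have
\[
\min(p_t,q_t)\,(2-\|\rho_t-\si_t\|_1)\le p_t+q_t-\|\Phi_t(\rho-\si)\|_1,
\]
and the expectation of the right hand side tends to zero uniformly in $t\le1$. By \eqref{eqp}, $\log p_t$ and
$\log q_t$ are bounded in $L^2(\P)$ uniformly in the field. Hence $\|\rho_t-\si_t\|_1\to2$ in probability.

Consider the law of $(t,\rho_t,\si_t)$ under $dt\otimes\P$ on the compact space $[0,1]\times\St^2$, and let $\mu$
be a weak limit point of these laws. Its first marginal is $dt$. Let $\Sigma$ be the part of its support where
$0<t<1$. At every point of $\Sigma$ the two states are at distance $2$, that is, their ranges are orthogonal.

Let $e_k(\rho)$ be the $k$th elementary symmetric function of the eigenvalues, and let
$f_{k,l}(\rho,\si)=e_k(\rho)e_l(\si)$. This polynomial is invariant under unitary conjugation. Therefore the drift
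of $f_{k,l}(\rho_t,\si_t)$ under $\P$ is $\mathcal{G}f_{k,l}(\rho_t,\si_t)$, where $\mathcal{G}$ is the generator of the
pair for $H=0$. The function $\mathcal{G}f_{k,l}$ is continuous. Applying Ito's formula to $t(1-t)f_{k,l}$ and passing
to the limit we get
\begin{equation}
\label{eqocc}
\int\big[(1-2t)f_{k,l}+t(1-t)\,\mathcal{G}f_{k,l}\big]\,d\mu=0.
\end{equation}

All the terms in \eqref{eqfil} except $\Psi\varrho$ generate transformations $\varrho\mapsto g\varrho g^*$, which
preserve the rank. If $\rank\rho\le k$, the function $f_{k+1,l}$ vanishes identically along their flows, so only
$\Psi$ contributes to the generator. Differentiating $e_{k+1}$ in an eigenbasis of $\rho$ gives
\begin{equation}
\label{eqgen}
\mathcal{G}f_{k+1,l}(\rho,\si)=e_k(\rho)e_l(\si)\tr(Q_\rho\Psi\rho)\ge0\qquad\text{if }\rank\rho\le k,
\end{equation}
where $Q_\rho$ projects on $\ker\rho$. The same holds with the roles of the two states exchanged.
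In particular, $\mathcal{G}f_{k,l}\ge0$ wherever $f_{k,l}=0$.

Choose a point $(t,\rho,\si)\in\Sigma$ at which the sum of $k=\rank\rho$ and $l=\rank\si$ is maximal.
Then $f_{k+1,l}$ vanishes on $\Sigma$, so $\mathcal{G}f_{k+1,l}\ge0$ there. By \eqref{eqocc} and continuity,
$\mathcal{G}f_{k+1,l}=0$ on $\Sigma$. At the chosen point \eqref{eqgen} now yields
\[
\sum_j(1-\eta_j)\tr(Q_\rho L_j\rho L_j^*)=0,
\]
so the range of $\rho$ is invariant under all $L_j$. Using $f_{k,l+1}$ we see that so is the range of $\si$.
These ranges are orthogonal, which contradicts (C1).
\end{proof}

\begin{prop}
\label{proppur}
For an ideal scheme satisfying (C2), $\E\|\wedge^2M_t\|\le Ce^{-\gamma t}$ uniformly over the fields with a given bound.
\end{prop}

\begin{proof}
Let $x,y$ be orthonormal and let $s_1\ge s_2$ be the singular values of $M_t$ on their span. As $\E(s_1^2+s_2^2)=2$,
\begin{equation}
\label{eqwedge}
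\E|M_tx\wedge M_ty|=\E s_1s_2=1-\tfrac12\E(s_1-s_2)^2\le1.
\end{equation}
By (C2) and the compactness of the set of planes, there are $c>0$ and a finite set $G_0\subset G$ such that on
each plane the singular values of some $g\in G_0$ differ by at least $c$. Proposition \ref{propkick}, applied to
\eqref{eqM} with $\ep=c/4$, gives a time $\tau$ at which \eqref{eqwedge} is bounded by a constant less than $1$,
for all planes and fields. Iteration gives $\E|M_tx\wedge M_ty|\le Ce^{-\gamma t}$. It remains to sum over pairs
of basis vectors.
\end{proof}

Both propositions lead to the same property of the normalized filter.

\begin{prop}
\label{propforget}
Under condition (c) of Theorem \ref{thvalue},
\begin{equation}
\label{eqforget}
\E\Big[\min(p_t,q_t)\,\|\rho_t-\si_t\|_1^{1/2}\Big]\le Ce^{-\gamma t}\|\rho-\si\|_1^{1/2}.
\end{equation}
The constants depend only on the scheme and, in the ideal case, on the bound of the field.
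\end{prop}

\begin{proof}
Give the self-adjoint matrices the Hilbert-Schmidt norm $\|\cdot\|_2$. The linear map
$a\wedge b\mapsto a\tr b-b\tr a$ sends $\Phi_t(\rho-\si)\wedge\Phi_t\si$ to $p_tq_t(\rho_t-\si_t)$. Hence
\[
p_tq_t\|\rho_t-\si_t\|_1\le C\|\wedge^2\Phi_t\|\,\|\rho-\si\|_1,
\]
and it is enough to prove
\begin{equation}
\label{eqext}
\E\|\wedge^2\Phi_t\|^{1/2}\le Ce^{-\gamma t}.
\end{equation}

In the ideal case the singular values of $\Phi_t$ are the pairwise products of those of $M_t$, so
$\|\wedge^2\Phi_t\|=\|M_t\|^2\|\wedge^2M_t\|$. Since $\E\|M_t\|^2\le d$, estimate \eqref{eqext} follows from
Proposition \ref{proppur} and the Cauchy-Schwarz inequality.

In the lossy case put
\[
m(\de)=\min(\tr\de_+,\tr\de_-)=\tfrac12(\|\de\|_1-|\tr\de|).
\]
We claim that $\E\, m(\Phi_1\de)\le\theta\, m(\de)$. If $m(\de)=0$ this follows from positivity. Otherwise we may
assume $\tr\de_+\ge\tr\de_-=1$. Then $\de\ge\rho-\si$ with the states $\rho=\de_+/\tr\de_+$ and $\si=\de_-$.
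The function $\tr a_-=\max_{0\le P\le\1}\tr(-Pa)$ is decreasing in $a$, and $\E\tr\Phi_1(\rho-\si)=0$. Therefore
\[
\E\, m(\Phi_1\de)\le\E\tr(\Phi_1(\rho-\si))_-=\tfrac12\E\|\Phi_1(\rho-\si)\|_1\le\theta.
\]
The same argument works for any time with $1$ in place of $\theta$. Iterating, we find that
\[
I(\Phi)=\int_{\|\de\|_2\le2}m(\Phi\de)\,d\de\qquad\text{satisfies}\qquad\E I(\Phi_t)\le Ce^{-\gamma t}.
\]

Let $\Phi$ be any linear map of norm $1$, with second singular value $s=\|\wedge^2\Phi\|$. In the span of its two
leading right singular vectors there is a unit $\de_0$ with $\tr\Phi\de_0=0$. Then $m(\Phi\de_0)\ge s/2$.
As $m$ is Lipschitz, $m(\Phi\de)\ge s/4$ on a ball of radius $cs$ about $\de_0$, so $I(\Phi)\ge cs^{d^2+1}$.
By homogeneity, for every $\Phi$,
\[
\|\wedge^2\Phi\|^{1/2}\le C\|\Phi\|^{1-\kappa}I(\Phi)^\kappa,\qquad\kappa=\frac1{2(d^2+1)}.
\]
Finally $\E\|\Phi_t\|\le C$, because $\E\|\Phi_t\de\|_1\le\|\de\|_1$ for the elements of a basis.
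H\"older's inequality gives \eqref{eqext}.
\end{proof}

\section{Solving the stationary HJB-Isaacs equation}
\label{secstat}

In this section we assume condition (c) of Theorem \ref{thvalue}. The constants have the dependence stated there.

\begin{prop}
\label{propbound}
For every game and all $t\ge0$,
\[
\osc S_tf+[S_tf]\le C\,(\|J\|+\osc f+[f]).
\]
\end{prop}

\begin{proof}
Compare the payoffs in \eqref{eqval} for the initial states $\rho,\si$ under the same pair of controls.
We may assume $\min f=0$. Then
\[
p_tf(\rho_t)-q_tf(\si_t)\le(p_t-q_t)_+\osc f+\min(p_t,q_t)\,[f]\,\|\rho_t-\si_t\|_1^{1/2},
\]
and $\E(p_t-q_t)_+=\frac12\E|p_t-q_t|\le\frac12\E\|\Phi_t(\rho-\si)\|_1$. By \eqref{eqforget}, the difference of the
payoffs, and hence also $S_tf(\rho)-S_tf(\si)$, does not exceed
\begin{equation}
\label{eqDF}
t\|J\|\,\|\rho-\si\|_1+\tfrac12\sup_H\E\|\Phi_t(\rho-\si)\|_1\,\osc f+Ce^{-\gamma t}[f]\,\|\rho-\si\|_1^{1/2}.
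\end{equation}
In particular,
\begin{equation}
\label{eqDF1}
[S_tf]\le2t\|J\|+\osc f+Ce^{-\gamma t}[f].
\end{equation}
Clearly also $\osc S_tf\le2t\|J\|+\osc f$. We claim that, with some $\theta<1$,
\begin{equation}
\label{eqDF2}
\osc S_tf\le2t\|J\|+\theta\osc f+Ce^{-\gamma t}[f],\qquad t\ge1.
\end{equation}
For a lossy scheme this follows from \eqref{eqDF} and Proposition \ref{propdobr}.

Let the scheme be ideal. Take nonzero vectors $x,y$ in the ranges of $\rho,\si$. The spans of $Gx$ and $Gy$ are
invariant under all $L_j$, so by (C1) they are not orthogonal. Thus $\inf_{g,g'}\|g\cdot\rho-g'\cdot\si\|_1<2$.
This infimum is upper semicontinuous on $\St^2$, so Proposition \ref{proposc} applies with $\X=\St$ and some $r<2$.
Use it for the functions $w=S_{t-\tau}f$ and $0$. By \eqref{eqDF},
\[
\omega(w,r)\le2(t-\tau)\|J\|+\tfrac r2\osc f+Ce^{-\gamma t}[f].
\]
Since $\osc S_\tau0\le2\tau\|J\|$, we get \eqref{eqDF2} with $\theta=1-a+ar/2$.

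Put $\beta=(1-\theta)/2$ and $\nu(f)=\osc f+\beta[f]$. For a sufficiently large $t_0$, \eqref{eqDF1} and
\eqref{eqDF2} give
\[
\nu(S_{t_0}f)\le4t_0\|J\|+(\theta+\beta)\nu(f).
\]
As $\theta+\beta<1$, the assertion follows at the multiples of $t_0$. At the other times it follows from
\eqref{eqDF1} and the bound after it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thvalue}, (c)$\Rightarrow$(b)$\Rightarrow$(a) and \eqref{eqbias}]
The function $\max S_t0$ is subadditive in $t$ and $\min S_t0$ is superadditive. Both are locally bounded, and
they differ by at most $C\|J\|$. By Fekete's lemma they have a common growth rate $\la$, and
$\min S_t0\le\la t\le\max S_t0$. This proves \eqref{eqbias}.

Replacing $J$ by $J-\la\1$ we may assume $\la=0$. The functions $k_T=\inf_{t\ge T}S_t0$ increase with $T$ and are
bounded in the H\"older norm. So they converge uniformly to a function $k$ with $[k]<\infty$. By monotonicity
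$S_sk_T\le k_{T+s}$, whence $S_sk\le k$. Thus $S_sk$ decreases in $s$. It is bounded, since
$|S_sk-S_s0|\le\max|k|$, and $[S_sk]$ is bounded by Proposition \ref{propbound}. Its uniform limit $h$ solves
\eqref{eqstat}. Finally (b) implies (a), because $|S_T0-S_Th|\le\max|h|$.
\end{proof}

The players do not need to know the horizon in order to secure the value $\la$.

\begin{prop}
For every game and initial state, player I has a single strategy on $[0,\infty)$ under which the expected running
payoff up to time $T$ is at least $\la T-C'$, for all $T$ and all controls of player II. Under the Isaacs
condition player II has a single strategy that keeps it below $\la T+C'$. Here $C'$ depends on the scheme and the game.
\end{prop}

\begin{proof}
Consider the game on $[k,k+1]$ with the terminal payoff $h$, the controls being allowed to depend on the earlier
output. Its conditional upper value is deterministic \cite[Proposition 4.1]{BL} and equals $h+\la$. An essential
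supremum is reached along a sequence. So by pasting countably many strategies on events known at time $k$, we get
for each starting state a strategy that is almost surely $2^{-k}$-optimal.

By \eqref{eqDF} the payoff is continuous in the starting state uniformly in the controls. Using the strategy of the
point nearest to $\rho_k$ in a fine enough finite net, player I therefore secures, conditionally on the past, at least
$p_k(h(\rho_k)+\la-2^{1-k})$. Concatenate these strategies, take expectations and sum over $k$. The terms with $h$
telescope, and the last incomplete interval changes the payoff by at most $\|J\|$. Under the Isaacs condition $S_t$ is
also the lower value, and the same argument applies to player II.
\end{proof}

\section{Convergence to the turnpike}
\label{secturn}

\begin{proof}[Proof of Theorem \ref{thturn}, sufficiency]
In both parts condition (c) of Theorem \ref{thvalue} holds, so $\la$ and $h$ exist. Put $\X=P\C^n$ in part (i) and
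$\X=\St$ in part (ii). As $S_t$ is nonexpansive, it is enough to consider $f$ with $[f]<\infty$. Let
\[
w_t=S_tf-S_th=S_tf-\la t-h.
\]
By Proposition \ref{propbound}, $[w_t]\le C$. By \eqref{eqcomp}, $\max_\X w_t$ is nonincreasing and $\min_\X w_t$ is
nondecreasing, so $\osc_\X w_t$ has a limit $\ell$. Proposition \ref{proposc} now applies with every $r>0$ and gives
$\ell\le(1-a)\ell+aC\sqrt r$. Hence $\ell=0$, and $w_t$ converges to a constant $c_f$ uniformly on $\X$.
This proves (ii).

In part (i) it remains to pass to mixed states. Let $s_1\ge s_2\ge\cdots$ be the singular values of
$M_t\rho^{1/2}$, and let $\Delta_t$ be the distance from $\rho_t$ to the pure states. Then
\[
p_t\Delta_t\le2\sum_{k\ge2}s_k^2\le2n\,s_1s_2\le2n\|\wedge^2M_t\|.
\]
By \eqref{eqcomp}, Jensen's inequality and Proposition \ref{proppur},
\[
|w_{2t}(\rho)-c_f|\le\sup_{P\C^n}|w_t-c_f|+C\sup_H\big(\E\, p_t\Delta_t\big)^{1/2}\to0
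\]
uniformly in $\rho\in\St$.
\end{proof}

\section{Games that remember the initial state or the terminal payoff}
\label{secnec}

To prove necessity we construct sets of states in which the filter can be held forever. Such sets play the role of
the dominions in the theory of finite stochastic games \cite{AGH}. For an orthogonal projector $P$, with $Q=\1-P$ and
$D$ from \eqref{eqM}, define the self-adjoint matrix $H(P)$ by
\[
-iH(P)=PD^*Q-QDP+\tfrac12P(D^*-D)P.
\]

\begin{prop}
\label{prophold}
(i) Let the scheme be ideal and let $P_0$ project on a dark subspace of dimension $k$. There is a continuous adapted
process $P_t$ of projectors on dark subspaces such that, under the field $H(P_t)$, the filter started at $P_0/k$ is
$P_t/k$. It stays in the closure of the $G$-orbit of $P_0/k$.

(ii) For any efficiencies, if $P$ projects on a common eigenline of the $L_j$, then the constant field $H(P)$ keeps
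the filter at $P$.
\end{prop}

\begin{proof}
We have $(-iH(P)+D)P=\frac12P(D+D^*)P$ and
\[
D+D^*=-\frac12\sum_j\frac{d^2}{ds^2}\Big|_{s=0}(e^{sL_j})^*e^{sL_j}.
\]
So on the projectors with a dark range
\begin{equation}
\label{eqhold}
(-iH(P)+D)P=\kappa(P)P
\end{equation}
with a continuous real function $\kappa$. In case (ii) the line is therefore invariant under $K_t$ and all $L_j$,
and the claim follows from \eqref{eqfil}.

In case (i) let $dg_t=\sum_jL_jg_t\circ dY_t^j$, $g_0=\1$. By the support theorem $g_t$ lies in the closure of $G$ in
$GL(d,\C)$. This closure maps dark subspaces to dark subspaces, acting on them by multiples of isometries.
Let $P_t$ project on the range of $g_tP_0$. By \eqref{eqhold} and uniqueness for \eqref{eqM},
\[
M_tP_0=\exp\Big\{\int_0^t\kappa(P_s)\,ds\Big\}\,g_tP_0,
\]
which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thvalue}, (a)$\Rightarrow$(c)]
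Suppose (C1) fails. Here the obstruction is the one known for the master equation \cite{WMT}. Let $P,P'$ project on the
two orthogonal invariant subspaces, $R=\1-P-P'$ and $A=\frac12\sum_jL_j^*L_j$. Then $P'AP=0$. For the constant Hamiltonian
\[
-iH=RA(P+P')-(P+P')AR
\]
we get $(-iH-A)P=-PAP$, and similarly for $P'$. So both subspaces are invariant under $K_t$ and all $L_j$.
With $J=P$ and no controls, $S_T0$ equals $T$ on the states supported in the first subspace and $0$ on those
supported in the second.

Suppose the scheme is ideal and (C2) fails. Let player II choose $v$ in the compact set of projectors on dark planes,
let player I choose a pure state $u$, and put $H(u,v)=H(v)$, $J(u,v)=u$. Thus player I is paid for guessing the state.
A pure state stays pure, so from a pure state the strategy $u_t=\rho_t$ gives $S_T0=T$. From the state $P_0/2$, with a
dark plane $P_0$, player II can keep $\rho_t=P_t/2$ by Proposition \ref{prophold}. Hence $S_T0(P_0/2)\le T/2$.
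\end{proof}

The next construction uses the idea of a proper scoring rule: the controller announces a state and pays for the error.

\begin{prop}
\label{propnoturn}
Let $A,B$ be disjoint nonempty compact sets of pure states. Suppose that from every $\rho\in A$ there is a control
$u_t$ such that $\rho_t=u_t\in A$ for all $t$ under the field $H(u_t)$, and that the same is true for $B$.
Then the turnpike property fails.
\end{prop}

\begin{proof}
Consider the control problem with $U=A\cup B$, the Hamiltonian $H(u)$ and $J(u)=u-\1\le0$. By assumption $S_T0=0$ on
$A\cup B$. Let $\varphi$ be a smooth function equal to $0$ near $A$ and to $1$ near $B$. Under the physical law the drift
of $\varphi(\rho_t)$ is bounded, and it vanishes when $\rho_t$ is in a neighborhood of $A\cup B$. Outside this
neighborhood $1-\tr(u\rho)\ge c>0$ for all $u\in U$.

So for small $\ep>0$ the drift of $\ep\varphi(\rho_t)$ plus the running payoff is nonpositive under every control.
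Hence $S_T(\ep\varphi)\le\ep\varphi$, and on $A\cup B$ equality holds by assumption. Thus, for all $T$, the function
$S_T(\ep\varphi)-S_T0$ equals $0$ on $A$ and $\ep$ on $B$. It cannot converge to a constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thturn}(i), necessity]
The turnpike property implies (a) of Theorem \ref{thvalue}, and hence (C2). If (C3) fails, let $A,B$ be two disjoint
orbit closures. As lines are dark, Proposition \ref{prophold}(i) shows that Proposition \ref{propnoturn} applies.
\end{proof}

\section{The case of one detector}
\label{secone}

\begin{proof}[Proof of Theorem \ref{thone}(i), (ii)]
Every nonzero invariant subspace of $L$ contains an eigenvector. So (C1) means that no two eigenvectors are orthogonal.
Let us show that it implies (C2). If $x,y$ is an orthonormal basis of a dark plane, then $(e^{sL}x,e^{sL}y)=0$ for all
real $s$. Write
\[
e^{sL}x=\sum_\alpha e^{\alpha s}x_\alpha(s),\qquad e^{sL}y=\sum_\beta e^{\beta s}y_\beta(s),
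\]
where $x_\alpha,y_\beta$ are nonzero vector polynomials. Their leading coefficients are eigenvectors of $L$.
Order $\C$ lexicographically and take the largest $\bar\alpha$ and the largest $\beta$ that occur. The exponent
$\bar\alpha+\beta$ then appears only once in the expansion of the scalar product. Hence $(x_\alpha(s),y_\beta(s))=0$
identically, and the two leading coefficients are orthogonal, contrary to (C1). This proves (i).

If $L$ has only one eigenline, then $L=z\1+L_0$, where $L_0$ is nilpotent with a one-dimensional kernel. The scalar
$z$ does not affect the action of $G$ on the states, so (C4) holds by Remark \ref{remnil} and Theorem \ref{thturn}(ii)
applies. If $L$ has two eigenlines, use them as $A$ and $B$ in Proposition \ref{propnoturn}, which is allowed by
Proposition \ref{prophold}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thone}(iii)]
We make Proposition \ref{proposc} quantitative. Let $\pi$ project on $\ker L_0$. Fix a state $\rho$ and a large $s$;
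the constants below depend on neither. The matrix polynomial $b(y)=e^{yL_0}\rho^{1/2}$ has degree at most $n$.
Let $y_*$ maximize $\|b(y)\|_2$ on $[0,s]$. By Markov's inequality for the derivative of a polynomial,
\[
\|L_0b(y_*)\|_2=\|b'(y_*)\|_2\le\frac{2n^2}{s}\|b(y_*)\|_2.
\]
Since $\|(\1-\pi)b\|_2\le C\|L_0b\|_2$, the state $e^{y_*L_0}\cdot\rho$ is within $C/s$ of $\pi$. The maps
$e^{yL_0}$, $|y|\le1$, fix $\pi$ and are uniformly Lipschitz on $\St$. Hence
\begin{equation}
\label{eqnear}
\|e^{yL_0}\cdot\rho-\pi\|_1\le C/s\qquad\text{for }|y-y_*|\le1.
\end{equation}

Put $y_t=\sqrt\eta\,Y_t$ and $\tau=s^{-8n-1}$. Let $\Gamma$ be the event that $|y_t-ty_*/\tau|\le1$ for all $t\le\tau$.
By the Cameron-Martin formula and the symmetry of the Brownian motion,
\[
\P(\Gamma)\ge e^{-y_*^2/(2\eta\tau)}\,\P\Big(\max_{t\le\tau}|y_t|\le1\Big)\ge\exp\{-Cs^{8n+3}\}.
\]
Write $\Phi_t\rho=e^{y_tL}R_t(e^{y_tL})^*$. By \eqref{eqfil}, $R_t$ solves a linear ordinary equation whose coefficient
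has norm at most $C(1+|y_t|)^{4n}$, because $\|e^{yL_0}\|\le C(1+|y|)^n$ and the scalar factors cancel. So on $\Gamma$ we
have $\|R_\tau-\rho\|_1\le Cs^{-4n-1}$. With $g=e^{y_\tau L_0}$ this gives
\[
\|gR_\tau g^*-g\rho g^*\|_1\le Cs^{-2n-1},\qquad\tr(g\rho g^*)\ge cs^{-2n}.
\]
Together with \eqref{eqnear} it follows that, on $\Gamma$ and for every field of the game,
$\|\rho_\tau-\pi\|_1\le C/s$ and $p_\tau\ge e^{-Cs}$. Thus from every state the filter is within $C/s$ of $\pi$ at time
$\tau$ with a physical probability of at least $a=\exp\{-Cs^{8n+3}\}$.

Let $w_t$ be as in Section \ref{secturn}. As in the proof of \eqref{eqosc},
\[
\osc w_{t+\tau}\le(1-a)\osc w_t+aCs^{-1/2}.
\]
Since $\tau\le1$ and $\osc w_t$ is nonincreasing, $\osc w_T\le Ce^{-aT}+Cs^{-1/2}$. For large $T$ choose $s$ so that
$a=T^{-1/2}$. It remains to note that $c_f$ lies between $\min w_T$ and $\max w_T$.
\end{proof}

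\section{Example of a logarithmically slow turnpike}
\label{secex}

Here we prove Theorem \ref{thone}(iv). Take $d=2$, $\eta=1$, $U=[-\pi/2,\pi/2]$ and
\[
L=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad
H(u)=-\frac34\sin2u\begin{pmatrix}0&-i\\i&0\end{pmatrix},
\]
\[
J(u)=P_u-\1,\qquad f(\rho)=-\tr(P_0\rho),
\]
where $P_u$ projects on the vector $(\cos u,\sin u)$. A state vector $(\chi_0,\chi_1)$ that is initially real stays
real. In the projective coordinate $x=\chi_1/\chi_0=\tan\phi$ the filter is
\[
dx=b\,dt+dY_t,\qquad b=\frac x2-\frac34(1+x^2)\sin2u.
\]
Under the physical law $dY_t=dB_t+2x(1+x^2)^{-1}dt$, with the innovation Brownian motion $B_t$. The running payoff is
$-\sin^2(\phi-u)$, the terminal payoff is $-(1+x^2)^{-1}$, and
\begin{equation}
\label{eqdrift}
|b+x|=\frac34(1+x^2)\,|\sin2\phi-\sin2u|\le\frac32(1+x^2)\,|\sin(\phi-u)|.
\end{equation}
So the terminal payoff favors the ground state $x=\infty$, while the free control $u=\phi$ pulls the state back to $x=0$.

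All payoffs are nonpositive. The control $u=\pi/2$ keeps the ground state $P_{\pi/2}$ fixed at no cost, so
$S_Tf=S_T0=0$ there, and $\la=0$. From $P_0$ the control $u_t=\arctan x_t$, with $dx=-x\,dt+dY_t$, shows that
$S_T0(P_0)=0$. By Theorem \ref{thone}(ii), $S_Tf-S_T0$ tends to a constant, which must be zero. Hence
$h(P_0)+c_f=\lim S_Tf(P_0)=0$, and it remains to prove
\begin{equation}
\label{eqlow}
S_Tf(P_0)\le-c(\log T)^{-2}.
\end{equation}

Let $R\ge1$ and $\psi(x)=e^{(x^2-R^2)/2}$. While $|x_t|\le R$, the drift of $\psi(x_t)$ under the physical law is
\[
\psi\left[\frac{1+x^2}2+xb+\frac{2x^2}{1+x^2}\right]\le\psi\left[\frac52-\frac{x^2}4+(b+x)^2\right]
\le Ce^{-R^2/2}+CR^4\sin^2(\phi-u).
\]
Here we used \eqref{eqdrift}, the bound $\psi\le1$, and the fact that $5/2-x^2/4$ is positive only for $x^2<10$.

Start at $x=0$ with any control. Let $\ell$ be the expected running cost up to time $T$, and let $q$ be the probability
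that $|x_t|$ reaches $R$ by that time. Stopping $\psi(x_t)$ at the exit time gives
\[
q\le C(1+T)e^{-R^2/2}+CR^4\ell.
\]
Take $R^2=4\log T$. For large $T$ the first term is at most $1/4$. So either $\ell\ge cR^{-4}$, or $q\le1/2$ and the
expected terminal cost is at least $1/(2+2R^2)$. In both cases \eqref{eqlow} holds. \qed

\section{Conclusions}
\label{secconc}

For ideal and for lossy homodyne schemes we have determined when all zero-sum dynamic quantum games have a long-run
value independent of the initial density matrix. For ideal schemes, and for one detector of any positive efficiency,
we have also determined when they all have a turnpike. Neither property needs a nondegenerate filter.

Three questions are left open. First, we have not classified the schemes that combine ideal and lossy detectors.
The proofs given for lossy schemes show that statement (b) of Theorem \ref{thvalue} holds whenever the operators $L_j$
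with $\eta_j<1$ satisfy (C1) by themselves. Second, for several lossy detectors we have only the sufficient condition
(C4) for the turnpike. Third, the exponents in parts (iii) and (iv) of Theorem \ref{thone} do not match, and we do not
know which degenerate schemes make the turnpike exponential for all games.

\end{document}
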